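\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[a4paper, margin=0.9in]{geometry}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Reweighted LePage Series and the Optimal Mean Square Error\\ of $\alpha$-Stable Random Vector Generators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multivariate $\alpha$-stable distributions are standard models for dependent heavy-tailed data. They are commonly simulated by drawing $n$ directions from the spectral measure and summing $n$ terms of the LePage series. Tabbara et al.\ recently bounded the mean square error of this method by $O(n^{2-2/\alpha})$ for $\alpha<1$, and by $O(n^{1-2/\alpha})$ for $\alpha\ge1$ and a centered spectral measure. This paper shows that a change of the scalar weights alone lowers the error in dimension $d$ to $O(\min\{d,n\}\,n^{-2/\alpha})$. The error is measured against a suitably coupled exact stable vector, and the bound is explicit and uniform over spectral measures of a given mass. No centering is needed, except that for $\alpha=1$ a non-centered measure replaces $n$ by $n/\ln^2n$. We prove that for $d\ge2$ these rates, including the logarithm, are minimax optimal among all generators that use $n$ draws from the spectral measure on average. A further correction of the weights matches all moments of the discarded jumps. It keeps the optimal worst-case rate, and for every fixed spectral measure it makes both the mean square error and the total variation error $O(\exp(-n^{\delta}))$, for any prescribed $\delta<1/(1+\alpha)$.
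\end{abstract}

\section{Introduction}

Sums of many independent heavy-tailed effects are described in the limit by $\alpha$-stable laws, which explains their use in communications, signal processing and finance~\cite{ST}. In dimension $d\ge2$, the dependence between the coordinates is encoded by a measure on the unit sphere, the spectral measure. The densities are rarely explicit, so much of the work with these models is done by simulation.

The LePage series~\cite{LWZ} is attractive for this purpose because it asks little of the user: the mass of the spectral measure and a routine that draws directions from it. Its drawback is slow convergence. Tabbara, Sharafeddine, El-Hajj, Fahs and Abou-Faycal~\cite{AUB} choose the number $n$ of terms in their package AUB-HTP from a bound on the mean square error (MSE), of order $n^{2-2/\alpha}$ for $\alpha<1$ and $n^{1-2/\alpha}$ for $\alpha\ge1$. The exponents tend to zero as $\alpha\uparrow1$ and as $\alpha\uparrow2$, and non-centered spectral measures are excluded for $\alpha\ge1$.

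Earlier work on the truncated series includes the scalar study~\cite{JK} and the asymptotically optimal total variation bounds of~\cite{BGP,BJP}, which are polynomial in $n$. A standard remedy is to replace the discarded terms by a Gaussian vector~\cite{AR,CR}. Fournier~\cite{Fournier} showed for $d=1$ that doing so for the jumps below $\eps$ costs an MSE of order $\eps^2$ under a suitable coupling. Zhang~\cite{Zhang} obtained a multivariate version under regularity assumptions. For sums of bounded vectors, the coupling bounds of~\cite{Zhai,EMZ} are explicit in $d$ and contain a logarithmic factor. Chi~\cite{Chi} obtained faster polynomial rates with a non-Gaussian substitute. These substitutions use moments of the L\'evy measure, which a routine for drawing directions does not supply. Closest to our construction are the schemes of Tankov~\cite{Tankov} and of Kohatsu-Higa, Ortiz-Latorre and Tankov~\cite{KOT}. They replace the small jumps by a compound Poisson term that matches finitely many moments, and they reach any fixed polynomial order for smooth test functions. The idea of moment matching is taken from their work.

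This paper presents two generators that have the same inputs and the same form as the truncated series, and differ from it only in the scalar weights. The contributions are: (i) an explicit MSE bound of order $\min\{d,n\}\,n^{-2/\alpha}$, which gains a factor of order at least $n^2/d$ over~\cite{AUB} for $\alpha<1$ and at least $n/d$ for $\alpha\ge1$; (ii) the removal of the centering condition, at a logarithmic cost when $\alpha=1$; (iii) a matching lower bound for every generator based on draws from the spectral measure; and (iv) weights that attain this optimal worst-case rate and, for each fixed spectral measure, converge faster than every power of $n$ in mean square and in total variation.

\paragraph*{Notations}
Vectors are columns, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm, $\Sph$ is the unit sphere, and $\vect e_1,\dots,\vect e_d$ is the standard basis. The Frobenius norm is $\|\cdot\|_F$ and Euler's constant is $\gamma_E$. For two random vectors we set
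\[
W_2^2(\vect X,\vect Y)=\inf\E\|\vect X'-\vect Y'\|^2,\qquad
\TV(\vect X,\vect Y)=\sup_B|\Pr(\vect X\in B)-\Pr(\vect Y\in B)|,
\]
where the infimum is over all couplings of the two laws. The infimum is attained, and it can be finite even when both vectors have infinite variance. Thus $W_2^2(\vect X,\vect Y)\le x$ says that $\vect Y$ has MSE at most $x$ with respect to an exact copy of $\vect X$.

\section{Preliminaries on $\alpha$-Stable Vectors and the LePage Series}

\begin{definition}\cite{ST}\label{def:stable}
Fix $0<\alpha<2$ and a finite nonzero measure $\Lambda$ on $\Sph$. A vector $\vect X$ is $\alpha$-stable with spectral measure $\Lambda$ and zero shift if
\[
\E e^{\ii\langle\vect t,\vect X\rangle}=\exp\Big\{-\int\psi_\alpha(\langle\vect t,\vect v\rangle)\,\Lambda(d\vect v)\Big\},\qquad
\psi_\alpha(u)=\begin{cases}|u|^\alpha\big[1-\ii\operatorname{sign}(u)\tan\frac{\pi\alpha}2\big]&\alpha\ne1\\[3pt]
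|u|\big[1+\ii\frac2\pi\operatorname{sign}(u)\ln|u|\big]&\alpha=1.\end{cases}
\]
\end{definition}

Throughout, $\vect X$ denotes such a vector; a shift can be added afterwards. Put
\[
M=\Lambda(\Sph),\qquad\sigma=\Lambda/M,\qquad c=(M/\kappa)^{1/\alpha},\qquad
\kappa=\frac{\Gamma(2-\alpha)\cos(\pi\alpha/2)}{1-\alpha},
\]
with $\kappa=\pi/2$ for $\alpha=1$. Let $\vect V,\vect V_1,\vect V_2,\dots$ be i.i.d.\ with law $\sigma$, and let $\Gamma_1<\Gamma_2<\cdots$ be the points of an independent unit-rate Poisson process on $(0,\infty)$. We call $\Lambda$ \emph{centered} if $\E\vect V=\vect0$. The result to be improved is the following.

\begin{theorem}[{\cite[Theorems 1 and 2]{AUB}}]\label{thm:old}
Suppose that $\alpha<1$ or that $\Lambda$ is centered. Then $\vect X_n=c\sum_{k=1}^n\Gamma_k^{-1/\alpha}\vect V_k$ converges to a copy of $\vect X$, and for all large $n$,
\[
\E\|\vect X_n-\vect X\|^2\le\begin{cases}\frac{2\alpha^2}{(1-\alpha)^2}\,c^2\,n^{2-2/\alpha}&\alpha<1\\[5pt]
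\frac{2\alpha}{2-\alpha}\,c^2\,n^{1-2/\alpha}&\alpha\ge1.\end{cases}
\]
\end{theorem}

Our bounds involve the eigenvalues $\ell_1,\dots,\ell_d$ of $S=\E[\vect V\vect V^T]$, which sum to one. For $m\ge1$, define the effective dimension
\[
d_m=\sum_{i=1}^d\min\{1,m\ell_i\},\qquad\text{so that}\qquad1\le d_m\le\min\{d,m\}.
\]

\section{Generating $\alpha$-Stable Vectors by Reweighting}

\subsection{The series with a linear tail}

We keep the weight $x^{-1/\alpha}$ up to a point $m$ and replace the rest by a line segment. The point $m$ and the integral $b$ of the segment are given in Table~\ref{tab:par}. The last two rows are valid for every $\Lambda$. The first may be used when $\Lambda$ is known to be centered.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{llll}
\toprule
Case & $m$ & $b$ & $N$\\
\midrule
centered $\Lambda$ & $n/4$ & $0$ & $n$\\
any $\Lambda$, $\alpha\ne1$ & $(1-\alpha)^2n/4$ & $\frac{\alpha}{1-\alpha}m^{1-1/\alpha}$ & $n\cos^2(\pi\alpha/2)$\\
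any $\Lambda$, $\alpha=1$ & $\frac n8(1+|\ln c|+\ln n)^{-2}$ & $\ln(c/m)+\gamma_E-1$ & $n/\ln^2n$\\
\bottomrule
\end{tabular}
\caption{Parameters of the generator. The effective budget $N$ is used in Theorem~\ref{thm:minimax}.}
\label{tab:par}
\end{table}

We assume from now on that $n\ge\max\{60,4/\alpha\}$ and $m\ge1$, and we set
\begin{equation}\label{eq:par}
\eps=m^{-1/\alpha},\quad\lambda=\frac n2-m,\quad A=\frac\alpha{2-\alpha},\quad s^2=Am\eps^2,\quad
a_\pm=\frac b\lambda\pm\sqrt{3\Big(\frac{s^2}\lambda-\frac{b^2}{\lambda^2}\Big)}.
\end{equation}
The numbers $a_\pm$ are real, by Appendix~\ref{app:radial}. The generator is
\begin{equation}\label{eq:gen}
\widehat{\vect X}_n=c\sum_{k=1}^nh(\Gamma_k)\vect V_k,\qquad
h(x)=\begin{cases}x^{-1/\alpha}&0<x\le m\\
a_+-(a_+-a_-)(x-m)/\lambda&m<x\le n/2\\
0&x>n/2.\end{cases}
\end{equation}

\begin{theorem}\label{thm:linear}
For every $0<\alpha<2$, every $d\ge1$ and every spectral measure $\Lambda$,
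\[
W_2^2(\widehat{\vect X}_n,\vect X)\le\frac{11\,c^2}{2-\alpha}\;d_m\,m^{-2/\alpha}.
\]
\end{theorem}

All proofs are given in Appendix~\ref{app}. Theorem~\ref{thm:old} uses one particular coupling, while Theorem~\ref{thm:linear} uses the best one, and this difference alone does not account for the gain. Appendix~\ref{app:plain} shows that under \emph{every} coupling, the MSE of $\vect X_n$ is at least of order $n^{2-2/\alpha}$ if $\alpha<1$ and $\Lambda$ is not centered, and at least of order $n^{2-4/\alpha}$ if $\Lambda$ is centered. The first order always exceeds $n^{-2/\alpha}$, and the second does so for $\alpha>1$.

\subsection{The series with all moments matched}\label{sec:all}

The LePage weights $\Gamma_k^{-1/\alpha}$ form a Poisson process with intensity $\rho(r)=\alpha r^{-1-\alpha}\vect1_{r>0}$. The generator~\eqref{eq:gen} replaces the part $\rho_\eps$ of this intensity by a flat one $\bar\rho$, where
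\[
\rho_\eps=\rho\,\vect1_{(0,\eps]},\qquad\bar\rho=\frac\lambda{a_+-a_-}\vect1_{[a_-,a_+]},\qquad D=\rho_\eps-\bar\rho.
\]
The second moment of $D$ vanishes. We now cancel all its higher moments by perturbing the large weights, without adding any term. This is possible because stretched exponential densities are not determined by their moments, a phenomenon found by Stieltjes~\cite{Stieltjes}.

Fix $0<\nu<1/2$. For $|x|\le1/2$ and $y>1$, let
\begin{align*}
K(x,y)&=\frac{e^{(1-x)^\nu}}{\pi(y-x)}\,e^{-(y-1)^\nu\cos\pi\nu}\sin\big((y-1)^\nu\sin\pi\nu\big),\\
K_2(x,y)&=K(x,y)-K(0,y)-x\,\partial_xK(0,y).
\end{align*}
Let $\tau=B\eps$, where $B=B(\alpha,\nu)$ is the constant of Lemma~\ref{lem:zeta} below, and define
\[
\zeta(r)=\frac{\vect1_{r>\tau}}\tau\int K_2\Big(\frac x\tau,\frac r\tau\Big)D(x)\,dx,\qquad
Q(r)=\int_r^\infty(\rho+\zeta)(y)\,dy.
\]
By that lemma, $Q$ is a decreasing bijection from $[\eps,\infty)$ onto $(0,m]$. The second generator is
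\[
\vect X_n^*=c\sum_{k=1}^nh^*(\Gamma_k)\vect V_k,\qquad
h^*(x)=\begin{cases}Q^{-1}(x)&0<x\le m\\h(x)&x>m.\end{cases}
\]
Like $h$, the function $h^*$ depends on neither $d$ nor $\sigma$.

\begin{theorem}\label{thm:all}
Let $0<\alpha<2$, $0<\nu<1/2$ and $\delta=\nu/(\nu+\alpha(1-\nu))$.
\begin{itemize}
\item[(a)] There is $C=C(\alpha,\nu)$ such that, for every $d$ and every $\Lambda$,
\[
W_2^2(\vect X_n^*,\vect X)\le C\,c^2\,d_m\,m^{-2/\alpha}.
\]
\item[(b)] For every $\Lambda$ there is $C=C(\alpha,\nu,\Lambda)$ such that
\[
W_2^2(\vect X_n^*,\vect X)+\TV(\vect X_n^*,\vect X)\le C\exp(-m^\delta/C).
\]
\end{itemize}
\end{theorem}

As $\nu\uparrow1/2$ we have $\delta\uparrow1/(1+\alpha)$, and $m$ is always at least of order $n/\ln^2n$. For any $\delta'<1/(1+\alpha)$, a suitable $\nu$ therefore gives an error $O(\exp(-n^{\delta'}))$ for every spectral measure.

\subsection{Optimality}

A \emph{generator with budget $n$} draws $\vect V_1,\vect V_2,\dots$ up to a stopping time whose mean is at most $n$ for each admissible $\Lambda$, and returns a measurable function $\vect Y$ of these draws. It may use independent randomness and unlimited computation, but it has no other access to $\sigma$. Let
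\[
\mathcal R(n,d)=\inf_{\text{generators}}\ \sup_\Lambda\ W_2^2(\vect Y,\vect X).
\]
The supremum is over centered probability measures on $\Sph$ in the first case of Table~\ref{tab:par}, and over all probability measures on $\Sph$ in the other two.

\begin{theorem}\label{thm:minimax}
In each case of Table~\ref{tab:par}, if $d\ge2$, $n\ge3$ and $N\ge\max\{60,4/\alpha\}$, then
\[
\frac{16000^{-2/\alpha}}{3200}\ \le\ \frac{\mathcal R(n,d)}{\min\{d,N\}\,N^{-2/\alpha}}\ \le\ 11\cdot128^{2/\alpha},
\]
and the generator $\widehat{\vect X}_n$ satisfies the upper bound.
\end{theorem}

The constants are crude, but they do not degenerate as $\alpha\to1$ or $\alpha\to2$. For $\alpha=1$ and fixed $d$, the optimal MSE is of order $n^{-2}$ over centered measures and $n^{-2}\ln^4n$ over all measures. The theorem also shows that the constant in Theorem~\ref{thm:all}(b) must depend on $\Lambda$. It does not restrict methods that are given a formula for $\Lambda$.

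\section{Implementation}

To sample with MSE at most $x$, one proceeds as follows.
\begin{itemize}
\item[(i)] Choose an admissible $n$ with $11c^2\min\{d,m\}\,m^{-2/\alpha}\le(2-\alpha)x$, and compute the numbers in~\eqref{eq:par}.
\item[(ii)] For $k=1,2,\dots$, generate $\Gamma_k$. Stop if $k>n$ or $\Gamma_k>n/2$. Otherwise draw $\vect V_k$ and add $c\,h(\Gamma_k)\vect V_k$ to the output.
\end{itemize}
At most $n$ directions are drawn, and at most $n/2$ on average. Table~\ref{tab:n} evaluates the bounds of Theorems~\ref{thm:old} and~\ref{thm:linear} at the tolerance $0.01$ used in~\cite{AUB}, where the number of terms is capped at $50{,}000$. At this tolerance there is no gain for $\alpha=1$, and the gain grows quickly with $\alpha$.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
$\alpha$&$1$&$1.2$&$1.5$&$1.9$\\
\midrule
Theorem~\ref{thm:old}&$82$&$1200$&$5.5\times10^6$&$4.4\times10^{47}$\\
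Theorem~\ref{thm:linear}&$120$&$260$&$870$&$5200$\\
\bottomrule
\end{tabular}
\caption{Value of $n$ at which each bound reaches $0.01$, for $d=2$, $M=1$ and centered $\Lambda$, rounded up to two significant digits.}
\label{tab:n}
\end{table}

The generator $\vect X_n^*$ also requires inverting the scalar function $Q$. We have not optimized its constants, and we make no claim about its performance for moderate $n$.

\section{Conclusion}

Replacing the tail of the LePage weights by a line segment gives a generator whose worst-case MSE has the optimal order in both the number of draws and the dimension, for every $0<\alpha<2$ and $d\ge2$. Matching all moments preserves this property and gives stretched exponential convergence for each spectral measure. We do not know the sharp constants in Theorem~\ref{thm:minimax}, or whether the limiting exponent $1/(1+\alpha)$ in Theorem~\ref{thm:all} can be improved.

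\appendix
\section{Error analysis for the reweighted series}\label{app}

\subsection{Reduction to radial intensities}\label{app:radial}

We first check the parameters. In all cases $m\le n/4\le\lambda$ and
\begin{equation}\label{eq:adm}
4b^2\le3\lambda s^2.
\end{equation}
Indeed, in the second row of Table~\ref{tab:par}, $4b^2/s^2=\alpha(2-\alpha)n\le\frac34(1+\alpha(2-\alpha))n=3\lambda$. In the third, $|b|\le1+|\ln c|+\ln n$, so $4b^2/s^2=4mb^2\le n/2$. By~\eqref{eq:adm}, the numbers $a_\pm$ are real and distinct, and $a_-\le0\le a_+$. Direct integration gives
\begin{equation}\label{eq:mom}
\int\bar\rho=\lambda,\qquad\int r\bar\rho=b,\qquad\int r^2\bar\rho=\int r^2\rho_\eps=s^2.
\end{equation}
With $a=\max\{a_+,-a_-\}$ we have $s^2/\lambda=(a_+^2+a_+a_-+a_-^2)/3\ge a^2/4$. Hence
\begin{equation}\label{eq:H}
a^2\le4A\eps^2,\qquad\max\{a,\eps\}\le H:=2\eps\sqrt{1+A},\qquad H^2=\frac{8\eps^2}{2-\alpha}.
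\end{equation}

Next, let $\chi(z)=e^{\ii z}-1-\ii z$ and
\[
\Psi(u)=\ii ub+\int_0^\infty\big(e^{\ii ur}-1-\ii ur\vect1_{r\le\eps}\big)\rho(r)\,dr.
\]
The classical integrals in~\cite[Lemma 14.11]{Sato} state that $-\kappa\psi_\alpha(u)$ equals $\int(e^{\ii ur}-1)\rho$ for $\alpha<1$, equals $\int\chi(ur)\rho$ for $\alpha>1$, and equals $\int(e^{\ii ur}-1-\ii ur\vect1_{r\le1})\rho-\ii u(1-\gamma_E)$ for $\alpha=1$. In the last two rows of Table~\ref{tab:par} they give $\Psi(cu)=-M\psi_\alpha(u)$. Thus $\vect X/c$ has characteristic function $\exp\E\Psi(\langle\vect t,\vect V\rangle)$. This also holds in the first row, because the expectation does not depend on $b$ when $\E\vect V=\vect0$.

For nonnegative functions $f,g$ on $\R$ with $\int r^2|f-\rho|<\infty$ and $\int r^2g<\infty$, let $\vect Z_f$ and $\vect R_g$ be infinitely divisible vectors with
\begin{align*}
\E e^{\ii\langle\vect t,\vect Z_f\rangle}&=\exp\E\Big[\Psi(\langle\vect t,\vect V\rangle)+\int\chi(r\langle\vect t,\vect V\rangle)(f-\rho)(r)\,dr\Big],\\
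\E e^{\ii\langle\vect t,\vect R_g\rangle}&=\exp\E\int\chi(r\langle\vect t,\vect V\rangle)g(r)\,dr.
\end{align*}
Then $c\vect Z_\rho$ is a copy of $\vect X$. The vector $\vect R_g$ is the compensated sum of $r\vect v$ over a Poisson process with intensity $g(r)\,dr\,\sigma(d\vect v)$; it has mean zero and covariance $(\int r^2g)S$. If $g\le f$, then $\vect Z_f$ has the law of the independent sum $\vect Z_{f-g}+\vect R_g$. Consequently, whenever $f-g=f'-g'\ge0$,
\begin{equation}\label{eq:common}
W_2(\vect Z_f,\vect Z_{f'})\le W_2(\vect R_g,\vect R_{g'}),\qquad\TV(\vect Z_f,\vect Z_{f'})\le\TV(\vect R_g,\vect R_{g'}).
\end{equation}

The points $h(\Gamma_k)$ with $\Gamma_k\le n/2$ form a Poisson process with the finite intensity $\rho-D=\rho\vect1_{(\eps,\infty)}+\bar\rho$. By~\eqref{eq:mom}, $\int(e^{\ii ur}-1)(\rho-D)=\Psi(u)-\int\chi(ur)D$, and therefore
\begin{equation}\label{eq:law}
\sum_{k\ge1}h(\Gamma_k)\vect V_k\overset d=\vect Z_{\rho-D}.
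\end{equation}
The terms with $k>n$ are negligible, as the next lemma shows.

\begin{lemma}\label{lem:over}
We have $\Pr(\Gamma_{n+1}\le n/2)\le e^{-n/6}$. If $|\tilde h(x)|\le\tilde H\,(n/(2x))^{1/\alpha}\vect1_{x\le n/2}$ for all $x>0$, then
\[
\Big(\E\Big\|\sum_{k>n}\tilde h(\Gamma_k)\vect V_k\Big\|^2\Big)^{1/2}\le3\tilde H\sqrt n\,e^{-n/12}\le0.16\,\tilde H.
\]
\end{lemma}
\begin{proof}
Since $n!\ge(n/e)^n$, for $j\ge0$ we have
\[
p_j:=e^{-n/2}\frac{(n/2)^{n+j}}{(n+j)!}\le2^{-j}(\sqrt e/2)^n\le2^{-j}e^{-n/6}.
\]
Summing over $j\ge1$ gives the first claim. Because $n\ge4/\alpha$, the function $x^{n+j-2/\alpha}e^{-x}$ increases on $(0,n/2]$. Integrating against the density of $\Gamma_{n+1+j}$ thus gives $\E\,\tilde h(\Gamma_{n+1+j})^2\le\tilde H^2(n/2)p_j$. Minkowski's inequality and $n\ge60$ complete the proof.
\end{proof}

\subsection{A coupling inequality}

Let $g\ge0$ satisfy $0<s_g^2:=\int r^2g<\infty$, and suppose that $\{g>0\}$ is an interval whose closure contains $0$. Define
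\[
J_g(u)=\begin{cases}\int_u^\infty rg(r)\,dr&u>0\\[2pt]\int_{-\infty}^u|r|g(r)\,dr&u<0,\end{cases}
\qquad q_g^2=\frac1{s_g^2}\int_{\{g>0\}}\frac{J_g(u)^2}{g(u)}\,du.
\]
Then $\int J_g=s_g^2$, and $J_g=0$ almost everywhere outside $\{g>0\}$.

\begin{lemma}\label{lem:stein}
If $g$ and $g'$ are two such functions with $s_g=s_{g'}$ and $q_g,q_{g'}<\infty$, then
\[
W_2^2(\vect R_g,\vect R_{g'})\le\sum_{i=1}^d\min\big\{(q_g+q_{g'})^2,\ 4s_g^2\ell_i\big\}.
\]
\end{lemma}

The proof builds a Stein kernel for $\vect R_g$ and then follows the interpolation argument of Ledoux, Nourdin and Peccati~\cite{LNP}. Small eigenvalues are treated separately, as in~\cite{Zhai}.

\begin{proof}
Let $I=\{i:(q_g+q_{g'})^2<4s_g^2\ell_i\}$, and let $P$ be the orthogonal projection onto the span of the corresponding eigenvectors of $S$. We work on the range of $P$, where $\Sigma=s_g^2PSP$ is invertible. Let $\Pi$ be the Poisson process that defines $\vect R_g$, let $\vect Y=P\vect R_g$, and let $\vect G\sim\mathcal N(\vect0,\Sigma)$ be independent of $\Pi$. We claim that
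\begin{equation}\label{eq:claim}
W_2(\vect Y,\vect G)\le q_g\sqrt{|I|}.
\end{equation}
Put $w=J_g/g$ on $\{g>0\}$ and $T=\sum_{(r,\vect v)\in\Pi}w(r)\,P\vect v(P\vect v)^T$. Then $\E T=\Sigma$, and the variance formula for Poisson sums gives
\begin{equation}\label{eq:disc}
\E\|(T-\Sigma)\Sigma^{-1/2}\|_F^2=\Big(\int w^2g\Big)\,\E\big[\|P\vect V\|^2\,(P\vect V)^T\Sigma^{-1}P\vect V\big]\le q_g^2|I|.
\end{equation}
For a bounded smooth vector field $\Phi$ with bounded Jacobian $\Phi'$, we have
\begin{align}
\E\langle\vect Y,\Phi(\vect Y)\rangle&=\iint r\,\E\langle P\vect v,\Phi(\vect Y+rP\vect v)-\Phi(\vect Y)\rangle\,g(r)\,dr\,\sigma(d\vect v)\label{eq:m1}\\
&=\iint\E\langle P\vect v,\Phi'(\vect Y+uP\vect v)P\vect v\rangle\,J_g(u)\,du\,\sigma(d\vect v)\label{eq:m2}\\
&=\E\tr\big(T\,\Phi'(\vect Y)\big).\label{eq:m3}
\end{align}
Equation~\eqref{eq:m1} is the Mecke formula~\cite[Theorem 4.1]{LP}, applied to the points with $|r|>r_0$ and followed by the $L^2$ limit $r_0\downarrow0$. Equation~\eqref{eq:m2} follows from the fundamental theorem of calculus and Fubini's theorem. Equation~\eqref{eq:m3} is the Mecke formula again, since $J_g=wg$.

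Let $\vect Y_\vartheta=\vect Y\cos\vartheta+\vect G\sin\vartheta$ for $0\le\vartheta\le\pi/2$. For $F\in C_c^\infty$, equation~\eqref{eq:m3} and Gaussian integration by parts, conditionally on $\Pi$, give
\[
\frac d{d\vartheta}\E F(\vect Y_\vartheta)=\sin\vartheta\cos\vartheta\;\E\tr\big((\Sigma-T)\nabla^2F(\vect Y_\vartheta)\big)
=\cos\vartheta\;\E\big\langle(\Sigma-T)\Sigma^{-1}\vect G,\nabla F(\vect Y_\vartheta)\big\rangle.
\]
So the laws of $\vect Y_\vartheta$ solve the continuity equation with velocity $\cos\vartheta\,\E[(\Sigma-T)\Sigma^{-1}\vect G\mid\vect Y_\vartheta]$. By~\eqref{eq:disc}, its $L^2$ norm is at most $q_g\sqrt{|I|}\cos\vartheta$. Along a weakly continuous solution with finite second moments, the $W_2$ distance is at most the time integral of the $L^2$ norm of the velocity~\cite[Theorem 8.3.1]{AGS}. This proves~\eqref{eq:claim}.

The same bound holds for $g'$ with the same $\Sigma$. Hence $P\vect R_g$ and $P\vect R_{g'}$ can be coupled with MSE at most $(q_g+q_{g'})^2|I|$. Extend this to a coupling of $\vect R_g$ and $\vect R_{g'}$ using their conditional laws. In the orthogonal complement each vector has second moment $s_g^2\sum_{i\notin I}\ell_i$, so their difference contributes at most four times this amount.
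\end{proof}

\subsection{The error of the series with a linear tail}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
For $g=\rho_\eps$ we have
\[
\int\frac{J_g^2}g=2\alpha\iiint_{0<u<r<r'<\eps}u^{1+\alpha}(rr')^{-\alpha}\,du\,dr\,dr'=\frac{2\alpha\,\eps^{4-\alpha}}{3(2+\alpha)(4-\alpha)}.
\]
Dividing by $s^2=A\eps^{2-\alpha}$ gives $q_{\rho_\eps}^2\le\eps^2/6$. For $g=\bar\rho$, the ratio $J_g/g$ equals $(a_+^2-u^2)/2$ on $(0,a_+)$ and $(a_-^2-u^2)/2$ on $(a_-,0)$. Therefore, by~\eqref{eq:H},
\[
q_{\bar\rho}^2=\frac25\cdot\frac{a_+^5+|a_-|^5}{a_+^3+|a_-|^3}\le\frac25a^2\le\frac85A\eps^2.
\]
The Cauchy--Schwarz inequality yields $(q_{\rho_\eps}+q_{\bar\rho})^2\le(\frac16+\frac85)(1+A)\eps^2\le H^2$. Also $4s^2\le mH^2$. Lemma~\ref{lem:stein} now gives
\begin{equation}\label{eq:core}
W_2^2(\vect R_{\rho_\eps},\vect R_{\bar\rho})\le H^2d_m.
\end{equation}
By~\eqref{eq:H}, Lemma~\ref{lem:over} applies to $h$ with $\tilde H=H$. Combining it with~\eqref{eq:common}, \eqref{eq:law} and~\eqref{eq:core}, we obtain
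\[
W_2(\widehat{\vect X}_n,\vect X)\le cH\big(\sqrt{d_m}+0.16\big)\le1.16\,cH\sqrt{d_m}.
\]
The result follows from~\eqref{eq:H} and $8\cdot1.16^2<11$.
\end{proof}

\subsection{The error of the series with all moments matched}

Put $\theta=\frac12\cos\pi\nu>0$. Below, $C$ may change from line to line. It depends only on $\alpha$ and $\nu$, except in the proof of part (b), where it may also depend on $\Lambda$.

\begin{lemma}\label{lem:zeta}
There is $B=B(\alpha,\nu)\ge4\sqrt{1+A}$ such that, with $\tau=B\eps$,
\begin{gather}
|\zeta(r)|\le\tfrac12\rho(r)\,e^{-\theta(r/\tau)^\nu}\qquad(r>0),\label{eq:zb}\\
\int\zeta=\int r\zeta=\int r^2\zeta=0,\qquad\int r^j\zeta=\int r^jD\quad(j=2,3,\dots).\label{eq:zm}
\end{gather}
\end{lemma}
\begin{proof}
For an integer $j\ge0$, the function $F(z)=z^j\exp(-(1-z)^\nu)$ is analytic off $[1,\infty)$ and satisfies $|F(z)|\le|z|^je^{-2\theta|1-z|^\nu}$. Its jump across the cut is
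\[
F(y+\ii0)-F(y-\ii0)=2\ii\,y^je^{-(y-1)^\nu\cos\pi\nu}\sin\big((y-1)^\nu\sin\pi\nu\big).
\]
Cauchy's formula on a keyhole contour therefore gives $\int_1^\infty y^jK(x,y)\,dy=x^j$ for $|x|\le1/2$. On this range, $K$ and its first two $x$-derivatives are bounded by $Ce^{-2\theta y^\nu}$. It follows that
\[
|K_2(x,y)|\le Cx^2e^{-2\theta y^\nu},\qquad\int_1^\infty y^jK_2(x,y)\,dy=x^j\vect1_{j\ge2}.
\]
If $B\ge4\sqrt{1+A}$, then $D$ is supported in $[-\tau/2,\tau/2]$ by~\eqref{eq:H}. Since $\int x^2|D|\le2s^2$ and $\int x^2D=0$, Fubini's theorem gives~\eqref{eq:zm}. Finally, for $y=r/\tau>1$,
\[
\frac{|\zeta(r)|}{\rho(r)}\le Cs^2\tau^{\alpha-2}y^{1+\alpha}e^{-2\theta y^\nu}\le CB^{\alpha-2}e^{-\theta y^\nu},
\]
with $C$ independent of $B$. This is~\eqref{eq:zb} when $B$ is large.
\end{proof}

In particular, $\rho/2\le\rho+\zeta\le3\rho/2$ and $Q(\eps)=m$. So $h^*$ is well defined, and $h^*(x)\le(3/(2x))^{1/\alpha}$ on $(0,m]$. Lemma~\ref{lem:over} thus applies to $h^*$ with $\tilde H=(3/2)^{1/\alpha}H$. Since $\int r\zeta=0$, the argument for~\eqref{eq:law} gives
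\[
\sum_{k\ge1}h^*(\Gamma_k)\vect V_k\overset d=\vect Z_{\rho-D+\zeta}.
\]
By Lemma~\ref{lem:over}, the terms with $k>n$ are within the bounds claimed in both parts of Theorem~\ref{thm:all}. It remains to compare $\vect Z_{\rho-D+\zeta}$ with $\vect Z_\rho$.

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
By~\eqref{eq:common} and~\eqref{eq:core}, $W_2^2(\vect Z_{\rho-D+\zeta},\vect Z_{\rho+\zeta})\le H^2d_m$. To compare $\vect Z_{\rho+\zeta}$ with $\vect Z_\rho$, take $g(r)=\rho(r)e^{-\theta(r/\tau)^\nu}$ on $(0,\infty)$ and $g'=g+\zeta$. Lemma~\ref{lem:zeta} gives $s_{g'}=s_g$ and $g/2\le g'\le3g/2$, whence $q_{g'}^2\le\frac92q_g^2$.

By scaling, $s_g^2=C\tau^{2-\alpha}\le Cm\eps^2$ and $q_g^2=C\tau^2$, provided that $q_g$ is finite for $\tau=1$. It is. Near zero, $J_g(u)\le s_g^2/u$, so $J_g^2/g\le Cu^{\alpha-1}$. For $u\ge1$, $J_g(u)\le Ce^{-3\theta u^\nu/4}$, so $J_g^2/g\le Cu^{1+\alpha}e^{-\theta u^\nu/2}$.

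Lemma~\ref{lem:stein} and~\eqref{eq:common} now give $W_2^2(\vect Z_{\rho+\zeta},\vect Z_\rho)\le C\eps^2d_m$. The triangle inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b)]
By part (a), it suffices to consider large $n$. All vectors involved lie in the span of the support of $\sigma$, so we may assume that this span is $\R^d$. Take disjoint small caps $U_1,\dots,U_d\subset\Sph$ around $d$ linearly independent points of the support. Then $\sigma(U_i)>0$, and every matrix with columns $\vect v_i\in U_i$ has an inverse of norm at most $C$. It follows that
\begin{equation}\label{eq:caps}
\text{for each $\vect t$ there is $i$ such that }|\langle\vect t,\vect v\rangle|\ge\|\vect t\|/C\text{ for all }\vect v\in U_i,
\end{equation}
since otherwise one violating vector from each cap would contradict the bound on the inverse.

\smallskip\noindent\emph{Step 1: removal of a common heavy-tailed part.}
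Let $g_0=\rho\min\{1,r^{-4}\}$ and $g_1=g_0-D+\zeta$, and write $\vect R_l=\vect R_{g_l}$ for $l=0,1$. For large $n$ we have $\eps\le1/2$, and $e^{-\theta(r/\tau)^\nu}\le r^{-4}$ for $r\ge1$. By~\eqref{eq:zb}, both $g_l$ are then nonnegative, and
\begin{equation}\label{eq:minor}
g_l\ge\rho/2\quad\text{on }(\eps,1].
\end{equation}
By~\eqref{eq:common}, it suffices to compare $\vect R_0$ and $\vect R_1$. By~\eqref{eq:zm}, $\int r^jg_1=\int r^jg_0<\infty$ for $j=2,4$. Hence $\E\|\vect R_l\|^4\le C$, uniformly in $n$. A maximal coupling and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:WTV}
W_2^2(\vect R_0,\vect R_1)\le C\,\TV(\vect R_0,\vect R_1)^{1/2}.
\end{equation}
Let $\phi_l$ be the characteristic function of $\vect R_l$.

\smallskip\noindent\emph{Step 2: low frequencies.}
For every integer $j\ge3$,
\begin{align}
\Big|\int\chi(ur)(\zeta-D)(r)\,dr\Big|&\le\frac{|u|^j}{j!}\int|r|^j\big(|\zeta|+|D|\big)\label{eq:l1}\\
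&\le Cm\,\frac{(\tau|u|)^j}{j!}\big(\theta^{-j/\nu}\Gamma(j/\nu)+1\big)\label{eq:l2}\\
&\le m\big(C_1\eps|u|\,j^{1/\nu-1}\big)^j,\label{eq:l3}
\end{align}
where $C_1=C_1(\alpha,\nu)$. Inequality~\eqref{eq:l1} is Taylor's formula, in which the terms of order $2,\dots,j-1$ vanish by~\eqref{eq:zm}. Inequality~\eqref{eq:l2} follows from~\eqref{eq:zb}, $\tau^{-\alpha}\le m$ and $\int|r|^j|D|\le2s^2\tau^{j-2}$. Inequality~\eqref{eq:l3} uses $\Gamma(x)\le x^x$ for $x\ge1$ and $j!\ge(j/e)^j$.

Choose $j=\lceil m^\delta\rceil$ and $t_0=(eC_1\eps j^{1/\nu-1})^{-1}$. Since $|e^z-e^{z'}|\le|z-z'|$ in the left half-plane,
\[
|\phi_0(\vect t)-\phi_1(\vect t)|\le m\exp(-m^\delta)\qquad\text{for }\|\vect t\|\le t_0.
\]
Moreover, $t_0^\alpha\ge m^{1-\alpha\delta(1-\nu)/\nu}/C=m^\delta/C$ by the definition of $\delta$.

\smallskip\noindent\emph{Step 3: high frequencies.}
For $|u|\ge2$, let $r_0=\max\{\eps,1/|u|\}\le1/2$ and $z=|u|r_0/2\ge1/2$. Then
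\[
\int_\eps^1(1-\cos ur)\rho(r)\,dr\ge\rho(2r_0)\int_{r_0}^{2r_0}(1-\cos ur)\,dr\ge\rho(2r_0)\,r_0\Big(1-\frac{|\sin z|}z\Big)\ge\frac{\min\{m,|u|^\alpha\}}C.
\]
With~\eqref{eq:caps} and~\eqref{eq:minor}, this gives $|\phi_l(\vect t)|\le\exp(-m^\delta/C)$ for $\|\vect t\|\ge t_0$ and large $n$. Together with Step 2, we obtain a constant $C_2$ such that, for large $n$,
\[
\sup_{\vect t}|\phi_0(\vect t)-\phi_1(\vect t)|\le\xi:=\exp(-m^\delta/C_2).
\]

\smallskip\noindent\emph{Step 4: total variation.}
Let $\vect G$ be an independent standard Gaussian vector and let $\gamma=\xi^{1/(4d)}$. By Fourier inversion, the densities of $\vect R_0+\gamma\vect G$ and $\vect R_1+\gamma\vect G$ differ by at most $\xi\gamma^{-d}$. Integrate over the ball of radius $1/\gamma$, and use the fourth moments outside it. This gives
\begin{equation}\label{eq:smooth}
\TV(\vect R_0+\gamma\vect G,\vect R_1+\gamma\vect G)\le C(\xi\gamma^{-2d}+\gamma^4)=C(\xi^{1/2}+\xi^{1/d}).
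\end{equation}

It remains to remove $\gamma\vect G$. By~\eqref{eq:minor}, the Poisson process defining $\vect R_l$ has an independent component with intensity $\frac12\rho(2\eps)\vect1_{(\eps,2\eps)}(r)\,dr\,\sigma(d\vect v)$, whose total mass is at least $m/C$. With probability at least $1-de^{-m/C}$, this component has a direction $\vect v_i$ in each cap $U_i$. Its radii are i.i.d.\ uniform on $(\eps,2\eps)$ and independent of its directions. Select one point for each cap on the basis of the directions, and condition on everything except the $d$ selected radii. Then $\vect R_l$ is a constant plus $[\vect v_1\cdots\vect v_d]\,\vect U$, with $\vect U$ uniform on a cube of side $\eps$. Translating this conditional law by $\vect x$ changes it by at most $C\|\vect x\|/\eps$ in total variation. Therefore
\[
\TV(\vect R_l,\vect R_l+\gamma\vect G)\le de^{-m/C}+C\gamma\,m^{1/\alpha}.
\]
With~\eqref{eq:smooth}, this yields $\TV(\vect R_0,\vect R_1)\le C\exp(-m^\delta/C)$. Inequality~\eqref{eq:WTV} completes the proof.
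\end{proof}

\subsection{The minimax error}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
We begin with the upper bound. Here $M=1$, $n\ge N$, and $|1-\alpha|\le|\cos(\pi\alpha/2)|\le\frac\pi2|1-\alpha|$. For $\alpha=1$ we also have $1+|\ln c|\le\ln n$. It follows that $N/32\le m\le N$ in all three cases, so Theorem~\ref{thm:linear} applies. Moreover,
\[
\kappa\ge\Gamma(2-\alpha)\ge\frac1{2(2-\alpha)},\qquad\text{so}\qquad\frac{c^2}{2-\alpha}\le2^{2/\alpha}(2-\alpha)^{2/\alpha-1}\le4^{2/\alpha}.
\]
This gives the upper bound.

For the lower bound we use Assouad's hypercube method~\cite[Chapter 2]{Tsybakov}. Let
\[
k=\min\{d-1,\lceil N\rceil\}\ge\tfrac12\min\{d,N\},\qquad p=\frac1{16000N},\qquad u=p^{-1/\alpha}.
\]
In the centered case, let $\pi_i$ be uniform on $\{\vect e_i,-\vect e_i\}$ and let $L=0$. In the other cases, let $\pi_i$ be the point mass at $\vect e_i$, with $L=-\tan(\pi\alpha/2)$ for $\alpha\ne1$ and $L=\frac2\pi\ln(1/p)$ for $\alpha=1$. In every case,
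\begin{equation}\label{eq:L}
p\int\psi_\alpha(u\langle\vect e_i,\vect v\rangle)\,\pi_i(d\vect v)=1+\ii L.
\end{equation}
Put $\eta=(1+L^2)^{-1/2}$. Then $n\eta^2\le10N$. Indeed, $n\eta^2=N$ in the first two cases. In the third, $1/p\ge\sqrt n$, so $L\ge(\ln n)/\pi$.

For $\omega\in\{0,1\}^k$, define the admissible probability measure
\[
\Lambda_\omega=\sum_{i=1}^kp(1+\eta\omega_i)\,\pi_i+\Big(1-\sum_{i=1}^kp(1+\eta\omega_i)\Big)\pi_d.
\]
The last coefficient is at least $1/2$, because $k\le2N$. Fix a generator. Let $\vect Y^\omega$ be its output under $\Lambda_\omega$, optimally coupled with the corresponding stable vector $\vect X^\omega$, and put $\Delta_i(\omega)^2=\E|Y_i^\omega-X_i^\omega|^2$.

Suppose that $\omega$ and $\omega'$ differ only in that $\omega_i=0$ and $\omega_i'=1$. Bounding the Kullback--Leibler divergence by the chi-square divergence gives
\[
\mathrm{KL}(\Lambda_{\omega'}\|\Lambda_\omega)\le(p\eta)^2(1/p+2)\le2p\eta^2.
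\]
The log-likelihood ratio of one draw is bounded. By Wald's identity, the divergence between the two laws of the generator's stopped record, including its auxiliary randomness, is at most $2np\eta^2$. Pinsker's inequality then gives
\[
\big|\E e^{\ii uY_i^\omega}-\E e^{\ii uY_i^{\omega'}}\big|\le2\,\TV(\vect Y^\omega,\vect Y^{\omega'})\le2\sqrt{np\eta^2}\le\frac1{20}.
\]
On the other hand, $z=\eta(1+\ii L)$ has modulus one, so $|1-e^{-z}|\ge1-\sum_{j\ge2}1/j!=3-e$. By Definition~\ref{def:stable} and~\eqref{eq:L},
\[
\big|\E e^{\ii uX_i^\omega}-\E e^{\ii uX_i^{\omega'}}\big|=e^{-1}|1-e^{-z}|\ge\frac1{10}.
\]
Since $x\mapsto e^{\ii ux}$ is $u$-Lipschitz, the last two displays imply $u(\Delta_i(\omega)+\Delta_i(\omega'))\ge1/20$. Thus $\Delta_i(\omega)^2+\Delta_i(\omega')^2\ge p^{2/\alpha}/800$. Averaging over the hypercube,
\[
\max_\omega W_2^2(\vect Y^\omega,\vect X^\omega)\ge2^{-k}\sum_\omega\sum_{i=1}^k\Delta_i(\omega)^2\ge\frac{k\,p^{2/\alpha}}{1600},
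\]
which is the lower bound.
\end{proof}

\subsection{The original series under an arbitrary coupling}\label{app:plain}

We justify the remark after Theorem~\ref{thm:linear}. Let $q=2/\alpha-1$ if $\Lambda$ is centered, and let $q=1/\alpha-1$ if $\alpha<1$ and $\Lambda$ is not centered. Realize $\vect X$ as the sum of the original series. Conditioning on the first $n$ terms gives
\[
\E e^{\ii\langle\vect t,\vect X\rangle}-\E e^{\ii\langle\vect t,\vect X_n\rangle}=\E\big[e^{\ii\langle\vect t,\vect X_n\rangle}(e^{\Theta_n}-1)\big],\qquad
\Theta_n=\int_{\Gamma_n}^\infty\!\!\int\big(e^{\ii cx^{-1/\alpha}\langle\vect t,\vect v\rangle}-1\big)\sigma(d\vect v)\,dx.
\]
Choose $\vect t$ with $\vect t^TS\vect t>0$ in the first case and $\langle\vect t,\E\vect V\rangle\ne0$ in the second. By Taylor's formula and $\Gamma_n/n\to1$, the sequence $n^q\Theta_n$ converges almost surely to a constant $z\ne0$. Also $n^q|e^{\Theta_n}-1|\le C(n/\Gamma_n)^q$, which is bounded in $L^2$ for large $n$. So $n^q$ times the difference of the characteristic functions tends to $z\,\E e^{\ii\langle\vect t,\vect X\rangle}\ne0$. The modulus of that difference is at most $\|\vect t\|\,W_2(\vect X_n,\vect X)$, and hence $\liminf n^{2q}W_2^2(\vect X_n,\vect X)>0$.

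\end{document}
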